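# Huber Regression with Dense Outliers for Convolutional Designs with a Centered Finite-Variance I.I.D. Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector of $p$ parameters is estimated from $n$ linear measurements, most of which may carry unbounded, biased outliers independent of the measurement matrix. Sharp guarantees for the Huber estimate are known when this matrix is i.i.d. Gaussian. We dispense with both Gaussianity and independence of the rows. The rows may be any distinct windows of one i.i.d. sequence with zero mean and unit variance, which covers both i.i.d. and Toeplitz matrices. Suppose that a fraction $a$ of the errors are at most a quarter of the Huber parameter $\lambda$ in magnitude. At fixed confidence, the estimation error is then $O(\lambda\sqrt{p/n}/a)$ once $n\gtrsim p\log(2p)/a$ and $n\gtrsim p/a^2$, with constants depending on the input law. The first requirement is unnecessary for disjoint windows. For sub-Gaussian inputs, a small multiple of $a^2n$ malicious outliers is tolerated as well. For Gaussian Toeplitz matrices, the error bound and the second requirement are sharp for the Huber estimate when $a\le1/2$ and the first requirement holds. For these matrices, no estimator withstands Gaussian noise and a fixed fraction of malicious outliers if $n=o(p\log p)$.**

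***Index Terms*—Breakdown point, dense outliers, heavy tails, Huber estimator, Toeplitz matrix.**

## I. Introduction

When a channel is identified from a random training sequence, impulsive interference can ruin long runs of output samples. The interference may be strongly biased, but it is usually unrelated to the training sequence. Such outliers are called *non-malicious*, or *oblivious*.

Given measurements $y_i$ with known regressors $\mathbf d_i\in\mathbb R^p$, the Huber estimate [2] is

$$\hat{\boldsymbol\omega}\in\arg\min_{\boldsymbol\omega}f_H(\boldsymbol\omega),\qquad f_H(\boldsymbol\omega)\triangleq\sum_{i=1}^n\rho(y_i-\mathbf d_i^{\mathrm T}\boldsymbol\omega),\tag{1}$$

where $\rho(u)=u^2$ for $|u|\le\lambda/2$ and $\rho(u)=\lambda|u|-\lambda^2/4$ otherwise.

Tsakonas, Jaldén, Sidiropoulos and Ottersten [1] proved that (1) is $\sqrt n$-consistent for any fraction of non-malicious outliers below one. They assumed fixed $p$ and an i.i.d. Gaussian measurement matrix, and conjectured that Gaussianity could be relaxed. After work on other estimators [3], [4], d'Orsi, Novikov and Steurer [5] obtained the sharp finite-sample form of this theorem. With inlier fraction $a$ and failure probability $v$, their error is of order $\lambda\sqrt{(p+\log(1/v))/n}/a$ once $n\gtrsim(p+\log(1/v))/a^2$.

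Well-spread deterministic matrices are also treated in [5], but there the errors must be independent and symmetric, and each must be an inlier with probability at least $a$. Arbitrary outliers reduce to that model when the law of the matrix is invariant under permutations and sign changes of its rows. This invariance fails for skewed entries, and it fails for Toeplitz matrices.

General laws for independent rows are allowed in [6], [7], with guarantees that depend on prior norm bounds. The recent results in [8] concern independent sub-Gaussian rows and symmetric errors. For Toeplitz matrices, [9] gives asymptotic results on least absolute deviations with $p$ fixed, and [10] analyzes least squares without outliers.

This letter extends the Gaussian-design guarantee of [5] to convolutional matrices driven by any centered finite-variance i.i.d. input. In particular, it confirms the conjecture of [1]. The main tool is a uniform spreading property of random convolutions, which holds on any prescribed set of order $p\log p$ rows. Related estimates are known with higher powers of the logarithm, for Gaussian or sub-Gaussian randomness [11]–[13].

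*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $\mathbf D$ has rows $\mathbf d_i^{\mathrm T}$. Scalar functions act entrywise on vectors, $\mathbf 1$ is the all-ones vector, and $Q$ is the Gaussian tail function. The positive constants $c,C,C_1$ depend only on the input law, and $c,C$ may change between occurrences.

## II. Main Contribution and Context

Let $(x_t)_{t\in\mathbb Z}$ be i.i.d. with a law $\mu$ of mean zero and variance one. For arbitrary fixed integers $t_1<\dots<t_n$, consider

$$y_i=\mathbf d_i^{\mathrm T}\boldsymbol\omega_0+z_i,\qquad\mathbf d_i=(x_{t_i},x_{t_i-1},\dots,x_{t_i-p+1})^{\mathrm T}.\tag{2}$$

The error vector $\mathbf z$ contains both noise and outliers. It is deterministic, or random and independent of the input.

Let the *overlap* $m\le p$ be the largest number of rows that contain the same sample $x_t$. The choice $t_i=ip$ gives a matrix with i.i.d. entries and $m=1$. The choice $t_i=i$ gives a Toeplitz matrix. Other choices describe decimated or missing outputs, and systems with several interleaved inputs.

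**Theorem 1:** There is a constant $C$, depending only on $\mu$, with the following property. Let $\lambda>0$ and $0<v<1$, and suppose that at least $k$ entries of $\mathbf z$ satisfy $|z_i|\le\lambda/4$. Put

$$k_0\triangleq\min\{p\log(2p/v),\ m(p+\log(2/v))\},\qquad q\triangleq p/v.$$

If

$$k\ge Ck_0\qquad\text{and}\qquad k\ge C\sqrt{nq},\tag{3}$$

then, with probability at least $1-v$, every minimizer in (1) satisfies

$$\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|\le C\lambda\frac{\sqrt{nq}}{k}.\tag{4}$$

If $\mu$ is sub-Gaussian, then for any integer $b\ge0$ the statement also holds with $q\triangleq p+m\log(2/v)+b$. In that case, on the same event, (4) survives every alteration of at most $b$ measurements.

In the model of [1], $z_i=o_i+e_i$, where $\|\mathbf o\|_0\le\kappa_on$ and the $e_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of $\mathbf o$. Set $a=(1-\kappa_o)[1-2Q(\lambda/4\sigma)]$. By Chernoff's bound, $k=\lceil an/2\rceil$ is admissible except with probability $e^{-an/8}$. Conditioning on $\mathbf z$ and enlarging $C$ gives

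$$\Pr\left(\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|\le\frac{C\lambda}{a}\sqrt{\frac qn}\right)\ge1-v\qquad\text{for all }n\ge C\left(\frac{k_0}{a}+\frac q{a^2}\right).\tag{5}$$

For $m=1$, the first condition in (3) follows from the second. Thus, up to constants, both the theorem of [1] and the Gaussian-design theorem of [5] are contained in the case $m=1$, $\mu=\mathcal N(0,1)$, $b=0$.

The zero-mean assumption cannot be dropped. Suppose the input has mean $\nu\ne0$. Fix $p$ and $\kappa_o>0$, and let $\lfloor\kappa_on\rfloor$ outliers equal one. Then $\nabla f_H(\boldsymbol\omega_0)/n$ tends in probability to $-\kappa_o\nu\,\mathbb E\rho'(1+e_1)\mathbf 1\ne\mathbf 0$. Since $\nabla f_H/n$ has Lipschitz constant at most $2\|\mathbf D\|_F^2/n$, which is bounded in probability, the estimate is inconsistent.

For Toeplitz matrices, Theorem 1 differs from the i.i.d. case in two ways: $\log(1/v)$ multiplies $p$, and a term $p\log p$ appears. The next result accounts for both.

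**Theorem 2:** Let $\mu=\mathcal N(0,1)$ and $t_i=i$.

(a) Let $v\le1/8$ and $Cp\log(2p/v)\le k\le n/2$. Fix any $z_1,\dots,z_k$ and put $z_i=A$ for $i>k$. With probability at least $v$,

$$\liminf_{A\to\infty}\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|\ge c\lambda\frac{\sqrt{np\log(1/v)}}{k},$$

and on the same event the error tends to infinity if $k\le c\sqrt{np\log(1/v)}$.

(b) Fix $\sigma,\eta,R>0$ and let $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Suppose $p\to\infty$ and $n=o(p\log p)$. For large $p$, no estimator has error below $R$ with probability at least $2/3$ for every $\boldsymbol\omega_0$ and every adversary who knows $(\mathbf D,\mathbf z)$ and alters at most $\eta n$ measurements.

*Relation with the breakdown point:* In the setting of (b), take $\lambda=4\sigma$ and let $\eta$ be a small absolute constant. Then (5) gives error $O(\sigma)$ as soon as $n\ge Cp\log(2p)$. Hence $p\log p$ is the exact order of the sample size at which a positive fraction of malicious outliers becomes tolerable.

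*Relation with the oracle Cramér–Rao bound:* The oracle bound discussed in [1] scales as $(1-\kappa_o)^{-1/2}$, whereas (5) scales as $(1-\kappa_o)^{-1}$. Part (a) shows that the Huber estimate does incur the larger factor.

## III. Proof of Theorem 1

We condition on $\mathbf z$ and fix a set $\mathcal S$ of $k$ indices with $|z_i|\le\lambda/4$. The central estimate is the following.

**Proposition 1:** For any fixed set $\mathcal S$ of $k\ge Ck_0$ rows, with probability at least $1-v/3$,

$$\big|\{i\in\mathcal S:|\mathbf d_i^{\mathrm T}\mathbf h|\ge\|\mathbf h\|/2\}\big|\ge ck\qquad\text{for all }\mathbf h\in\mathbb R^p.\tag{6}$$

The first part of the proof derives (4) from three events, by the convexity argument of [1], [5]:

(i) property (6) holds;

(ii) $\|\mathbf D^{\mathrm T}\rho'(\mathbf z)\|\le C_1\lambda\sqrt{nq}$;

(iii) $\|\mathbf D\|\le C_1\sqrt n$, which is needed only when $b>0$.

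The second part shows that each event fails with probability at most $v/3$. For the first assertion of the theorem, set $b=0$.

### A. The Deterministic Part

Let $\tilde{\mathbf z}$ be the error vector after any alteration. Since $\|\rho'(\tilde{\mathbf z})-\rho'(\mathbf z)\|\le2\lambda\sqrt b$, events (ii) and (iii) give $\|\mathbf D^{\mathrm T}\rho'(\tilde{\mathbf z})\|\le3C_1\lambda\sqrt{nq}$. Condition (3) implies $b\le k/C^2$, so we may assume $b\le ck/2$.

The remainder $\rho(\tilde z_i-s)-\rho(\tilde z_i)+s\rho'(\tilde z_i)$ is nonnegative and convex in $s$. For an unaltered $i\in\mathcal S$ it equals $s^2$ on $|s|\le\lambda/4$, so it is always at least $\min(|s|,\lambda/4)^2$. By (i), whenever $\|\mathbf h\|=r\le\lambda/2$,

$$f_H(\boldsymbol\omega_0+\mathbf h)-f_H(\boldsymbol\omega_0)\ge\frac{ckr^2}{8}-3C_1\lambda\sqrt{nq}\,r.$$

The right side is positive at $r=25C_1\lambda\sqrt{nq}/(ck)$, and (3) ensures that this $r$ is at most $\lambda/2$. By convexity, every minimizer lies within distance $r$ of $\boldsymbol\omega_0$. This gives (4).

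### B. Reduction to Circulant Blocks

Let $L=2p$. Given vectors $\mathbf w^{(j)}$ indexed by $\mathbb Z_L$ and sets $\mathcal T_j\subset\mathbb Z_L$, define

$$\mathbf X(\mathbf w)_{(j,t),s}\triangleq w^{(j)}_{t-s},\qquad t\in\mathcal T_j,\ s\in\mathbb Z_L.$$

Block $j$, denoted $\mathbf X_j$, has $N_j=|\mathcal T_j|\le L$ rows. Put $N=\sum_jN_j$.

If $t_i\in[jp,(j+1)p)$, then row $i$ of $\mathbf D$ uses only samples from $[(j-1)p,(j+1)p)$. These longer intervals are disjoint for indices $j$ of equal parity. Set $w^{(j)}_s=x_{(j-1)p+s}$ for $0\le s<L$. Any set of rows of $\mathbf D$ then splits into two parity classes. Each class forms the first $p$ columns of a matrix $\mathbf X(\mathbf w)$ whose generators are i.i.d. with law $\mu$.

We use two standard facts. First, independent symmetric $L\times L$ matrices satisfy [15]

$$\mathbb E\,\mathrm{Tr}\,e^{\sum_j\mathbf M_j}\le L\prod_j\|\mathbb Ee^{\mathbf M_j}\|.\tag{7}$$

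Second, an $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies [18]

$$\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2\ell^2/2},\qquad\Pr(F>\mathbb EF+\ell s)\le e^{-s^2/2},\qquad\mathrm{Var}\,F\le\ell^2.\tag{8}$$

**Lemma 1:** Let the $\mathbf w^{(j)}$ be independent, each with a law invariant under sign changes of its coordinates. Assume one of the following:

1. $\mathbb E(w^{(j)}_s)^2\le\tau$ and $\|\mathbf w^{(j)}\|^2\le RL$ for all $j,s$;
2. all coordinates are independent, their even moments are at most those of $\mathcal N(0,1)$, and $\tau=R=1$.

Then, for every $N'\ge N$,

$$\Pr\big(\|\mathbf X(\mathbf w)\|^2>6\tau N'\big)\le Le^{-\tau N'/(RL)}.$$

The same bound holds with $\mathbf w$ replaced by any conditional expectation of $\mathbf w$.

*Proof:* Put $\mathbf Y_j=\mathbf X_j^{\mathrm T}\mathbf X_j$. The sum of row $s_0$ of $\mathbf Y_j^r$ runs over paths $s_0,u_1,s_1,\dots,u_r,s_r$ with all $u_i\in\mathcal T_j$. A path has weight $\prod_iw_{u_i-s_{i-1}}w_{u_i-s_i}$, and it is determined by $s_0$ and these $2r$ subscripts.

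By sign symmetry, the expected weight vanishes unless the subscripts can be matched in equal pairs, in which case it is nonnegative. There are $(2r-1)!!$ pairings, and the first subscript lies in $\mathcal T_j-s_0$. In case 1, each pairing contributes at most

$$\mathbb E\Big[\sum_{u\in\mathcal T_j}w_{u-s_0}^2\,\|\mathbf w^{(j)}\|^{2r-2}\Big]\le\tau N_j(RL)^{r-1}.$$

In case 2, compare with Gaussian coordinates. By Wick's formula, each pairing then contributes at most $N_jL^{r-1}$.

The norm of a symmetric matrix with nonnegative entries is at most its largest row sum. Hence $\|\mathbb E\mathbf Y_j^r\|\le(2r-1)!!\,\tau N_j(RL)^{r-1}$.

Take $\theta=3/(8RL)$. Since $\sum_{r\ge1}(2r-1)!!\,(3/8)^r/r!=1$, we get $\|\mathbb Ee^{\theta\mathbf Y_j}\|\le e^{\tau N_j/(RL)}$. By (7),

$$\mathbb Ee^{\theta\|\mathbf X(\mathbf w)\|^2}\le Le^{\tau N/(RL)}.$$

Jensen's inequality extends this to conditional expectations of $\mathbf w$, and Markov's inequality finishes the proof. ∎

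### C. The Largest Outputs for a Gaussian Input

For $\mathbf y\in\mathbb R^N$, define the seminorms

$$\|\mathbf y\|_{[\varepsilon]}\triangleq\max_{|\mathcal I|\le\varepsilon N}\|\mathbf y_{\mathcal I}\|,\qquad F_\varepsilon(\mathbf w)\triangleq\sup_{\|\mathbf h\|\le1}\|\mathbf X(\mathbf w)\mathbf h\|_{[\varepsilon]}.$$

**Lemma 2:** For every $K\ge1$ there is a constant $C_K$ such that, if $\mathbf w$ is standard Gaussian, $N\ge C_KL\log L$ and $\varepsilon=K^{-3}$, then

$$\mathbb EF_\varepsilon(\mathbf w)\le15\sqrt{N/K}.$$

We group the Fourier coefficients of $\mathbf h$ by size, in the spirit of [13]. Both the number of groups and the union bound within each group cost a logarithm. A summation by parts will prevent these two costs from multiplying.

*Proof:* Write $\mathbf X=\mathbf X(\mathbf w)$ and $\Lambda=\sqrt{L\log L}$. For $f=0,\dots,L/2$, let $\mathbf P_f$ project $\mathbb R^L$ onto the real sinusoids of frequency $f$, a space of dimension at most two. Put $|\mathbf h|_*=\max_f\|\mathbf P_f\mathbf h\|$. We use three properties.

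- The map $\mathbf w\mapsto\mathbf X(\mathbf w)\mathbf h$ is $\sqrt L\,|\mathbf h|_*$-Lipschitz, by the convolution theorem.
- The vector $\mathbf X\mathbf h$ depends only on the components of the $\mathbf w^{(j)}$ at frequencies present in $\mathbf h$. Components at different frequencies are independent.
- Each entry of $\mathbf X\mathbf h$ is $\mathcal N(0,\|\mathbf h\|^2)$. Also $\mathbb E\|\mathbf X^{\mathrm T}\mathbf u\|^2=L\|\mathbf u\|^2$ for fixed $\mathbf u$, because each column of $\mathbf X$ has independent entries.

*Discretization.* Fix a real orthonormal Fourier basis. Let $\mathcal H$ consist of the vectors in the unit ball whose coordinates in this basis are multiples of $1/(2\sqrt L)$. Rounding toward zero shows that $\mathcal H$ is a $1/2$-net of the ball. Therefore

$$F_\varepsilon(\mathbf w)\le2\max_{\mathbf h\in\mathcal H}\|\mathbf X\mathbf h\|_{[\varepsilon]}.$$

For $\mathbf h\in\mathcal H$, sort the numbers $\|\mathbf P_f\mathbf h\|$ as $\gamma_1\ge\gamma_2\ge\cdots$, breaking ties by frequency. For $l\ge0$, let $\mathbf h_l$ be the part of $\mathbf h$ with ranks in $[2^l,2^{l+1})$, and set $\beta_l=2^{l/2}\gamma_{2^l}$. Write $\mathbf h_{\le l}$ and $\mathbf h_{>l}$ for the corresponding partial sums. Then

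$$\|\mathbf h_l\|\le\beta_l,\qquad|\mathbf h_l|_*,\ |\mathbf h_{>l}|_*\le2^{-l/2}\beta_l.$$

For $l\ge1$ we have $\beta_l^2\le2\sum_{2^{l-1}<r\le2^l}\gamma_r^2$, and there are at most $3\log L$ levels. Hence

$$\sum_l\beta_l^2\le2,\qquad\sum_l\beta_l\le\sqrt{6\log L}.\tag{9}$$

The *$l$-head* of $\mathbf h$ is the ordered list of frequencies of rank below $2^{l+1}$, together with the components of $\mathbf h$ at those frequencies. It determines $\mathbf h_0,\dots,\mathbf h_l$ and $\beta_l$. Each coordinate takes at most $5\sqrt L$ values, so the number of $l$-heads is at most

$$(25L^2)^{2^{l+1}}\le L^{14\cdot2^l}.\tag{10}$$

*Summation by parts.* Let $g(s)=\frac12(|s|-K)_+^2$ and $G(\mathbf y)=\sum_ig(y_i)$. The derivative $g'$ is 1-Lipschitz. Put

$$\mathbf y_{-1}=\mathbf 0,\qquad\mathbf y_l=\mathbf X\mathbf h_{\le l},\qquad\boldsymbol\Delta_l=g'(\mathbf y_l)-g'(\mathbf y_{l-1}).$$

By Lemma 1, the event $\|\mathbf X\|^2\le6N$ has probability at least $3/4$ when $C_K$ is large. On this event, $\|\boldsymbol\Delta_l\|\le\sqrt{6N}\beta_l$. Moreover, with $\varepsilon_0=12/K^2$, there are at most $\varepsilon_0N$ coordinates at which $\mathbf y_{l-1}$ or $\mathbf y_l$ leaves $[-K,K]$. The Taylor remainder of $g$ vanishes at all other coordinates, so

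$$G(\mathbf y_l)-G(\mathbf y_{l-1})\le g'(\mathbf y_{l-1})^{\mathrm T}\mathbf X\mathbf h_l+\tfrac12\|\mathbf X\mathbf h_l\|_{[\varepsilon_0]}^2.$$

Summing over $l$ and using $g'(\mathbf y_{l-1})=\sum_{r<l}\boldsymbol\Delta_r$ yields

$$G(\mathbf X\mathbf h)\le\sum_l\boldsymbol\Delta_l^{\mathrm T}\mathbf X\mathbf h_{>l}+\frac12\sum_l\|\mathbf X\mathbf h_l\|_{[\varepsilon_0]}^2.\tag{11}$$

We now bound both kinds of terms for a fixed $l$-head, without conditioning on the norm event.

*Quadratic terms.* The Cauchy–Schwarz inequality gives $\|\mathbf y\|_{[\varepsilon_0]}^2\le(\varepsilon_0N\sum_iy_i^4)^{1/2}$. Hence $\mathbb E\|\mathbf X\mathbf h_l\|_{[\varepsilon_0]}\le\beta_l\sqrt{6N/K}$. Apply (8) with $\ell=\sqrt L\,2^{-l/2}\beta_l$ and $s=6\sqrt{2^l\log L}$. Except with probability $L^{-18\cdot2^l}$,

$$\|\mathbf X\mathbf h_l\|_{[\varepsilon_0]}\le\beta_l\big(\sqrt{6N/K}+6\Lambda\big).\tag{12}$$

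*Linear terms.* Let $\mathcal V$ be the set of vectors $\mathbf h'$ that contain no frequency of the head and satisfy $\|\mathbf h'\|\le1$ and $|\mathbf h'|_*\le2^{-l/2}\beta_l$. It contains $\mathbf h_{>l}$ for every $\mathbf h$ with this head.

The vector $\boldsymbol\Delta_l$ is independent of the family $(\mathbf X\mathbf h')_{\mathbf h'\in\mathcal V}$. Given $\boldsymbol\Delta_l$, the supremum of $\boldsymbol\Delta_l^{\mathrm T}\mathbf X\mathbf h'$ over $\mathcal V$ therefore has mean at most $\sqrt L\|\boldsymbol\Delta_l\|$. Its Lipschitz constant is at most $\sqrt L\,2^{-l/2}\beta_l\|\boldsymbol\Delta_l\|$. By (8), except with probability $L^{-18\cdot2^l}$,

$$\sup_{\mathbf h'\in\mathcal V}\boldsymbol\Delta_l^{\mathrm T}\mathbf X\mathbf h'\le\|\boldsymbol\Delta_l\|\big(\sqrt L+6\beta_l\Lambda\big).\tag{13}$$

*Conclusion.* By (10), the bounds (12) and (13) hold for all heads and levels except with probability $2\sum_{l\ge0}L^{-4\cdot2^l}<1/4$. Combining them with (9) and (11), we find that with probability above $1/2$ every $\mathbf h\in\mathcal H$ satisfies

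$$G(\mathbf X\mathbf h)\le36\sqrt N\Lambda+\frac{12N}{K}+72\Lambda^2\le\frac{13N}{K},$$

provided $C_K$ is large. Since $\|\mathbf y\|_{[\varepsilon]}\le K\sqrt{\varepsilon N}+\sqrt{2G(\mathbf y)}$, the median of $F_\varepsilon$ is at most $14\sqrt{N/K}$.

Finally, $F_\varepsilon$ is $\sqrt L$-Lipschitz. By the variance bound in (8), its mean exceeds its median by at most $\sqrt L\le\sqrt{N/K}$. ∎

### D. Proof of Proposition 1

*The case $k\ge Cp\log(2p/v)$.* Keep the larger parity class of $\mathcal S$, so that $N\ge k/2$. We combine a lower bound on the total output energy with an upper bound on the energy of the largest outputs, a scheme also used in [12].

Let $\delta=1/100$. Truncating at a large level and centering, write $\mathbf w=\mathbf w'+\mathbf w''$. Each summand has i.i.d. centered coordinates. Those of $\mathbf w'$ are bounded by some $B=B(\mu)\ge1$, and those of $\mathbf w''$ have variance at most $\delta^2$. The coordinates of $\mathbf w'$ then have variance at least $0.98$. Set

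$$K=(300B)^2,\qquad\varepsilon=K^{-3},\qquad R=4/\varepsilon.$$

*Step 1: total energy of the bounded part.* For $\mathbf w'$, the matrices $\mathbf Y_j$ satisfy $\mathbb E\mathbf Y_j\succeq0.98N_j\mathbf I$. A product of four centered independent coordinates has mean zero unless its subscripts are paired. The path count of Lemma 1 thus gives $\|\mathbb E\mathbf Y_j^2\|\le3B^4N_jL$.

Take $\theta=1/(15B^4L)$. The inequality $e^{-s}\le1-s+s^2/2$, valid for $s\ge0$, shows that $\|\mathbb Ee^{-\theta\mathbf Y_j}\|\le e^{-0.8\theta N_j}$. By (7), except with probability $Le^{-0.16\theta N}$,

$$\|\mathbf X(\mathbf w')\mathbf h\|\ge0.8\sqrt N\qquad\text{for all unit }\mathbf h.\tag{14}$$

*Step 2: largest outputs of the bounded part.* Replacing a centered variable in $[-B,B]$ by $B$ times a random sign cannot decrease the mean of a convex function. By Jensen's inequality, neither can a further replacement by $\mathcal N(0,4B^2)$.

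Apply this to $e^{\theta F_\varepsilon}$, for any $\theta>0$, one coordinate at a time. Lemma 2 and (8) give

$$\mathbb Ee^{\theta F_\varepsilon(\mathbf w')}\le\exp\big(0.1\,\theta\sqrt N+2B^2L\theta^2\big).$$

Hence, except with probability $e^{-cN/L}$,

$$F_\varepsilon(\mathbf w')\le0.2\sqrt N.\tag{15}$$

*Step 3: the unbounded part.* Call block $j$ *good* if $\|\mathbf w''^{(j)}\|^2\le RL$. Each block is bad with probability at most $\varepsilon/4$, independently of the others. Since $\sum_jN_j^2\le LN$, Hoeffding's inequality shows that the bad blocks contain at most $\varepsilon N/2$ rows, except with probability $e^{-\varepsilon^2N/(8L)}$.

Let $\tilde{\mathbf w}$ be an independent copy of $\mathbf w''$. Let $\chi_j$ be the indicator of $\|\mathbf w''^{(j)}\|^2+\|\tilde{\mathbf w}^{(j)}\|^2\le2RL$, and put

$$\boldsymbol\zeta^{(j)}=\chi_j(\mathbf w''^{(j)}-\tilde{\mathbf w}^{(j)}).$$

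Swapping a coordinate between the two copies preserves $\chi_j$. Thus $\boldsymbol\zeta$ satisfies case 1 of Lemma 1, with parameters $2\delta^2$ and $4R$. By exchangeability of the coordinates,

$$\mathbb E[\boldsymbol\zeta^{(j)}\mid\mathbf w'']=\pi_j\mathbf w''^{(j)}-\nu_j\mathbf 1,$$

where $\pi_j=\mathbb E[\chi_j\mid\mathbf w'']$ and $\nu_j=\mathbb E[\chi_jL^{-1}\sum_s\tilde w^{(j)}_s\mid\mathbf w'']$.

Markov's inequality gives $\pi_j\ge1/2$ on good blocks. Also $|\nu_j|\le\delta/\sqrt L$, so the matrix generated by the vectors $\nu_j\mathbf 1$ has Frobenius norm at most $\delta\sqrt N$. Apply Lemma 1 to $\mathbb E[\boldsymbol\zeta\mid\mathbf w'']$. Except with probability $Le^{-cN/L}$, the rows in good blocks satisfy

$$\|\mathbf X(\mathbf w'')_{\rm good}\|\le2(\sqrt{12}+1)\delta\sqrt N\le0.1\sqrt N.\tag{16}$$

*Step 4: combining the bounds.* Suppose that, for some unit $\mathbf h$, fewer than $\varepsilon N/2$ entries of $\mathbf X(\mathbf w)\mathbf h$ have magnitude at least $1/2$. Delete these rows and the rows in bad blocks, at most $\varepsilon N$ in all. The remaining vector has norm below $0.5\sqrt N$. But (14)–(16) show that its norm is at least $(0.8-0.2-0.1)\sqrt N$, a contradiction.

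Restricting to $\mathbf h$ supported on the first $p$ coordinates proves (6). The failure probability is at most $4Le^{-cN/L}\le v/3$.

*The case $k\ge Cm(p+\log(2/v))$.* Here the small-ball method of [14] suffices. Apply the previous case to a long family of windows and take expectations. This gives $\Pr(|\mathbf d_i^{\mathrm T}\mathbf h|\ge1/2)\ge c_0$ for all unit $\mathbf h$, with $c_0=c_0(\mu)>0$.

List the rows of $\mathcal S$ in time order and divide them into $m$ classes by position modulo $m$. Windows in the same class are disjoint. For class $j$, of size $k_j$, let

$$Z_j=\sup_{\|\mathbf h\|=1}\Big(c_0k_j-\big|\{i\text{ in class }j:|\mathbf d_i^{\mathrm T}\mathbf h|\ge1/2\}\big|\Big).$$

For $r$ i.i.d. points and a class of sets of VC dimension $V$, the expected largest deviation of the counts is $O(\sqrt{Vr})$ [17, Sec. 8.3]. Complements of slabs have $V=O(p)$, so $\sum_j\mathbb EZ_j\le C\sqrt{pmk}\le c_0k/4$.

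The bounded differences inequality [18] gives $\mathbb Ee^{\theta(Z_j-\mathbb EZ_j)}\le e^{\theta^2k_j/8}$. By Hölder's inequality,

$$\mathbb Ee^{\theta\sum_j(Z_j-\mathbb EZ_j)}\le e^{\theta^2mk/8}.$$

Hence $\sum_jZ_j\le c_0k/2$ except with probability $e^{-c_0^2k/(8m)}\le v/3$, and (6) follows. ∎

### E. Events (ii) and (iii)

Put $\mathbf u=\rho'(\mathbf z)$, so that $\|\mathbf u\|\le\lambda\sqrt n$. Each column of $\mathbf D$ has independent centered entries, whence $\mathbb E\|\mathbf D^{\mathrm T}\mathbf u\|^2=p\|\mathbf u\|^2$. Markov's inequality gives (ii) with $q=p/v$. This proves the first assertion of the theorem.

Now let $\mu$ be sub-Gaussian, and write $\mathbf D^{\mathrm T}\mathbf u=\mathbf A\mathbf x$, where $\mathbf x$ collects the input samples. We have $\|\mathbf A\|_F=\sqrt p\|\mathbf u\|$. Since $\|\mathbf D\|_F^2\le m\|\mathbf x\|^2$, we also have $\|\mathbf A\|\le\sqrt m\|\mathbf u\|$. The inequality

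$$\Pr\big(\|\mathbf A\mathbf x\|>\|\mathbf A\|_F+s\|\mathbf A\|\big)\le2e^{-cs^2}$$

of [16, Th. 2.1] gives (ii) for every $q\ge p+m\log(2/v)$.

For (iii), suppose first that $n\ge Cp\log(2p/v)$. If $\tilde{\mathbf w}$ is an independent copy of $\mathbf w$, then $(\mathbf w-\tilde{\mathbf w})/C$ satisfies case 2 of Lemma 1, and its conditional expectation given $\mathbf w$ is $\mathbf w/C$. Applying the lemma to both parity classes, with $N'=n$, gives (iii).

Otherwise, (3) gives $n\ge Cm(p+\log(2/v))$. Split all rows into $m$ classes as above. An $r\times p$ matrix with i.i.d. centered sub-Gaussian entries has norm at most $C(\sqrt r+\sqrt p+s)$ except with probability $2e^{-s^2}$ [17, Th. 4.4.5]. Summing the squared norms of the classes gives, except with probability $v/3$,

$$\|\mathbf D\|^2\le C\big(n+mp+m\log(6m/v)\big)\le C_1^2n.$$

A union bound over (i)–(iii) completes the proof of Theorem 1. ∎

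## IV. Proof of Theorem 2

*A non-malicious burst.* Let $A>\lambda/2$, $\mathbf u=\rho'(\mathbf z)$ and $\mathbf h_*=\mathbf 1/\sqrt p$. Each sample $x_t$ with $k<t\le n-p+1$ belongs to exactly $p$ windows, all inside the burst. Its coefficient in $\mathbf u^{\mathrm T}\mathbf D\mathbf h_*$ is therefore $\lambda\sqrt p$. There are at least $n/4$ such samples, so this centered Gaussian variable has variance at least $\lambda^2np/4$. With probability at least $2v$,

$$|\mathbf u^{\mathrm T}\mathbf D\mathbf h_*|\ge c\lambda\sqrt{np\log(1/v)}.\tag{17}$$

By Lemma 1, applied to both parity classes, the first $k$ rows of $\mathbf D$ have squared norm at most $12k$ with probability at least $1-v$. The two events occur together with probability at least $v$, and neither depends on $A$.

Suppose that $\mathbf h=\hat{\boldsymbol\omega}-\boldsymbol\omega_0$ stays bounded along a sequence $A\to\infty$. The residuals in the burst eventually exceed $\lambda/2$, and stationarity of (1) gives

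$$|\mathbf u^{\mathrm T}\mathbf D\mathbf h_*|=\Big|\sum_{i\le k}\big[\rho'(z_i)-\rho'(z_i-\mathbf d_i^{\mathrm T}\mathbf h)\big]\mathbf d_i^{\mathrm T}\mathbf h_*\Big|\le\min\{24k\|\mathbf h\|,\ 7\lambda k\}.$$

Comparison with (17) proves both claims in (a).

*Malicious outliers.* We first show that $n=o(p\log p)$ implies

$$\min_{\|\mathbf h\|=1}\|\mathbf D\mathbf h\|^2/n\to0\quad\text{in probability}.\tag{18}$$

We may assume $n\ge p$. We may also allow complex $\mathbf h$, since $\mathbf D$ is real.

Let $T=n+p$, and let $(\xi_f)$ be the unitary discrete Fourier transform of $x_{1-p},\dots,x_n$. The variables $|\xi_f|^2$, $0<f<T/2$, are independent standard exponentials. Since $\mathbf D\mathbf h$ is part of a circular convolution,

$$\|\mathbf D\mathbf h\|^2\le\sum_{f\in\mathbb Z_T}|H_f|^2|\xi_f|^2,\qquad H_f\triangleq\sum_{s=0}^{p-1}h_se^{-2\pi\mathrm ifs/T}.$$

Fix $K\ge2$ and put $W=\lceil KT/p\rceil=o(\log p)$. The range $(0,T/2)$ contains order $p/K$ disjoint bands of $2W+1$ consecutive frequencies. Call a band *weak* if $|\xi_f|^2\le1/K$ throughout it. Each band is weak with probability $p^{-o(1)}$, independently of the others. Hence a weak band exists with probability tending to one.

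Let $f_0$ be the center of the first weak band, and take $h_s=p^{-1/2}e^{2\pi\mathrm if_0s/T}$. Then $\sum_f|H_f|^2=T$ and $|H_f|^2\le T^2/(4p|f-f_0|^2)$, where the distance is circular. The sum of $|H_f|^2$ outside the band is thus at most $T/(2K)$.

A band is non-weak with probability at least $1/2$. Given the set of weak bands, each $|\xi_f|^2$ therefore has mean at most 2. The conditional mean of $\|\mathbf D\mathbf h\|^2$ is then at most $2T/K\le4n/K$. As $K$ is arbitrary, (18) follows.

Let $\mathbf h$ now be a real minimizer in (18). Given $\mathbf D$, an adversary maximally couples each $z_i$ with a variable $z_i'\sim\mathcal N(2R\,\mathbf d_i^{\mathrm T}\mathbf h,\sigma^2)$, independently over $i$. The conditional expected number of changes is at most $R\sqrt n\|\mathbf D\mathbf h\|/\sigma$. By (18), the adversary can replace $\mathbf z$ by $\mathbf z'$ within its budget with probability tending to one; otherwise it does nothing. Up to this vanishing probability, the altered data are distributed as unaltered data with parameter $\boldsymbol\omega_0+2R\mathbf h$.

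Draw $\boldsymbol\omega_0\sim\mathcal N(\mathbf 0,p\mathbf I)$ independently of $\mathbf D$. The laws of $(\mathbf D,\boldsymbol\omega_0)$ and $(\mathbf D,\boldsymbol\omega_0+2R\mathbf h)$ differ by $o(1)$ in total variation. Suppose an estimator meets the stated guarantee on unaltered data. On altered data it then lies at distance below $R$ from $\boldsymbol\omega_0+2R\mathbf h$, and hence more than $R$ from $\boldsymbol\omega_0$, with probability at least $2/3-o(1)$. This proves (b). ∎

## V. Discussion and Concluding Remarks

The Huber estimate withstands dense non-malicious outliers without Gaussian entries, symmetry or independent rows. At fixed confidence, a single centered finite-variance training sequence gives the same order of error as an i.i.d. Gaussian matrix.

The argument of Section III-A also applies to minimization over a subspace containing $\boldsymbol\omega_0$. Consequently, if the rows are $\mathbf B\mathbf d_i$ for a fixed matrix $\mathbf B$, then (4) bounds $\|\mathbf B^{\mathrm T}(\hat{\boldsymbol\omega}-\boldsymbol\omega_0)\|$, with $p$ still the window length. This covers inputs colored by a finite moving average.

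The constants have not been optimized, and we do not claim that the dependence on $b$, or the factor $v^{-1/2}$ for heavy-tailed inputs, is best possible. The order $p\log p$ is necessary in Proposition 1, by (18), and it is necessary against malicious outliers. We do not know whether the Huber estimate needs it when all outliers are non-malicious. At fixed confidence, this question matters only when the inlier fraction is large compared with $1/\log p$, since otherwise the term $q/a^2$ dominates in (5).

## References

[1] E. Tsakonas, J. Jaldén, N. D. Sidiropoulos, and B. Ottersten, "Convergence of the Huber regression M-estimate in the presence of dense outliers," *IEEE Signal Process. Lett.*, vol. 21, 2014.

[2] P. J. Huber, *Robust Statistics*. Wiley, 1981.

[3] K. Bhatia, P. Jain, P. Kamalaruban, and P. Kar, "Consistent robust regression," in *Proc. NeurIPS*, 2017.

[4] A. S. Suggala, K. Bhatia, P. Ravikumar, and P. Jain, "Adaptive hard thresholding for near-optimal consistent robust regression," in *Proc. COLT*, 2019.

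[5] T. d'Orsi, G. Novikov, and D. Steurer, "Consistent regression when oblivious outliers overwhelm," in *Proc. ICML*, 2021, arXiv:2009.14774.

[6] T. Norman, N. Weinberger, and K. Y. Levy, "Robust linear regression for general feature distribution," in *Proc. AISTATS*, 2023.

[7] I. Diakonikolas, S. Karmalkar, J. Park, and C. Tzamos, "Distribution-independent regression for generalized linear models with oblivious corruptions," in *Proc. COLT*, 2023.

[8] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[9] W. Xu, E.-W. Bai, and M. Cho, "System identification in the presence of outliers and random noises: A compressed sensing approach," *Automatica*, vol. 50, 2014.

[10] B. Djehiche, O. Mazhar, and C. R. Rojas, "Finite impulse response models: A non-asymptotic analysis of the least squares estimator," *Bernoulli*, vol. 27, 2021.

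[11] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Commun. Pure Appl. Math.*, vol. 67, 2014.

[12] S. Dirksen and S. Mendelson, "Robust one-bit compressed sensing with partial circulant matrices," *Ann. Appl. Probab.*, vol. 33, 2023.

[13] Y. Cherapanamjeri and J. Nelson, "Uniform approximations for randomized Hadamard transforms with applications," in *Proc. STOC*, 2022.

[14] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[15] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

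[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
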